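# The Limits of Heterogeneity in Federated Q-Learning: A Square-Root Law and Beyond

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated Q-learning, agents with different behavior policies can learn the optimal Q-function once they jointly cover the state-action space. Woo, Joshi and Chi call this the blessing of heterogeneity. Their measure of coverage, however, is always matched by one policy shared by all agents. This leaves open whether heterogeneity can beat a well-chosen common policy, and by how much.

We determine the largest possible gain up to logarithmic factors. With $S$ states and $K$ agents, it is a factor of $\sqrt S+S/K$ in the sample size per agent. For every fixed $m$, we construct Markov decision processes on which federated Q-learning with $m+1$ behavior policies beats every algorithm with $m$ behavior policies by this factor, even if that algorithm knows the transition kernel and communicates freely. Conversely, one stationary policy can match the visit counts of any team at this cost. Measured in agents, $K$ heterogeneous agents can do the work of $K\sqrt S$ identical ones, and no more.

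**Keywords:** federated Q-learning, blessing of heterogeneity, sample complexity, lower bounds, effective resistance

## 1 Introduction

Reinforcement learning (RL) is often limited by the speed at which one agent can gather experience. Federated RL addresses this by letting many agents interact with copies of an environment while a server combines what they learn. The benchmark for such methods is a linear speedup: $K$ agents should each need $1/K$ of the data.

The agents need not behave alike. This raises the possibility of a second gain, which comes from the differences between the agents. This paper measures that gain.

### 1.1 Heterogeneous behavior policies: prior art and limitations

Consider a discounted Markov decision process (MDP) with $S$ states, in which agent $k$ follows a stationary behavior policy with stationary state-action distribution $\mu^k$. Woo et al. (2023) proved that federated Q-learning with importance averaging reaches accuracy $\varepsilon$ with

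$$
\widetilde O\left(\frac1{K\mu_{\mathsf{avg}}(1-\gamma)^5\varepsilon^2}\right),\qquad \mu_{\mathsf{avg}}=\min_{s,a}\frac1K\sum_{k=1}^K\mu^k(s,a),
\tag{1}
$$

samples per agent, after a burn-in that depends on mixing times. No agent has to cover the whole space.

This compares a team with its own members, but it does not separate the team from the best homogeneous one. The stationarity equations are linear, so the single policy $\bar\pi(a|s)\propto\sum_k\mu^k(s,a)$ has stationary distribution $\frac1K\sum_k\mu^k$. Giving $\bar\pi$ to every agent leaves (1) unchanged. Three questions remain.

- *Existence.* Can heterogeneous agents beat every common behavior policy?
- *Size.* How far can the blessing be pushed, by any analysis or algorithm?
- *Number of policies.* Do a few distinct policies always capture most of the gain?

### 1.2 Summary of contributions

Table 1 collects the answers.

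- *One more policy can give a polynomial gain.* For every fixed $m$, there are MDPs on which a team with $m+1$ policies beats all teams with $m$ policies by a factor $\widetilde\Omega(\sqrt S+S/K)$ (Theorem 1). The lower bound applies to every learning algorithm.
- *Federated Q-learning realizes this gain.* For fixed accuracy and discount factor, both averaging rules of Woo et al. (2023) attain it (Theorem 2).
- *No larger gain is possible.* On every MDP, one stationary policy matches the visit counts of an arbitrary team with overhead $\widetilde O(\sqrt S+S/K)$, provided $K$ is at least logarithmic in the size of the MDP (Theorem 3).

| What the common policy must match | Resource | Worst-case cost | Reference |
|---|---|---|---|
| the parameter $\mu_{\mathsf{avg}}$ | agents | $K$ | classical (Puterman, 1994) |
| coverage, using $K$ agents | steps per agent | $\widetilde\Theta\big((\sqrt S+S/K)\,T\big)$ | Theorems 1 and 3 |
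| coverage, in $\widetilde O(T)$ steps | agents | $\widetilde\Theta(K\sqrt S)$ | Theorems 1 and 3 |

*Table 1. The cost of replacing $K$ heterogeneous agents, each taking $T$ steps, by agents that share one stationary policy.*

### 1.3 Related work

**Federated Q-learning.** Khodadadian et al. (2022) proved a linear speedup when every agent has full coverage. Woo et al. (2023) weakened this to collective coverage, and Woo et al. (2024) carried the idea to offline RL. Known lower bounds concern communication (Salgia and Chi, 2024) or differing environments (Wang et al., 2024).

**One policy versus many.** Cisneros-Velarde et al. (2023) show that a shared policy is nearly minimax optimal for parallel exploration of episodic linear MDPs. Their policy depends on the time step and is updated between episodes. De Paola et al. (2025) ask whether specialized agents can surpass a linear speedup, and give experiments and entropy concentration bounds in support. Stationary policies are known to reproduce expected occupancies (Puterman, 1994) and the probabilities of reaching absorbing targets (Etessami et al., 2008), while Markovian policies can be suboptimal for the entropy of a single trajectory (Mutti et al., 2022). These results do not quantify the gap studied here.

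**Techniques.** Our instances use separate outbound and inbound lanes, as in the lifted chain of Diaconis et al. (2000). Comparing a nonreversible chain with its symmetrization is classical; see Gaudillière and Landim (2014). Our use of landmarks is inspired by time-space trade-offs for undirected connectivity (Broder et al., 1994; Feige, 1997). Theorem 2 adapts the covering-time analysis of Even-Dar and Mansour (2003) and the noise separation of Wainwright (2019). It uses concentration along visit counts, as does Peng (2026).

**Notation.** The letters $c$ and $C$ denote positive universal constants, which may change between occurrences. A tilde hides logarithmic factors. We write $H=1/(1-\gamma)$, and $\|\cdot\|$ is the $\ell_\infty$ norm.

## 2 Model and background

**MDPs and teams.** An MDP $(\mathcal S,\mathcal A,P,r,\gamma)$ has $S$ states, $A$ actions and deterministic rewards in $[0,1]$. Its optimal value function and Q-function are $V^\star$ and $Q^\star$. A *team* $\Pi=(\pi^1,\dots,\pi^K)$ consists of stationary, possibly randomized, behavior policies that generate independent trajectories. For a pair $z=(s,a)$, let $N_T(z)$ count the visits of all agents to $z$ at times $0,\dots,T-1$.

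**Federated Q-learning.** In the algorithm $\mathsf{FedAsynQ}$ of Woo et al. (2023), all agents start from one table with entries in $[0,H]$. After a transition $(z,s')$, agent $k$ sets

$$
Q^k(z)\leftarrow(1-\eta)Q^k(z)+\eta\big(r(z)+\gamma\max_{a}Q^k(s',a)\big).
$$

After each round of $\tau$ steps, every table is replaced by $\sum_k\alpha^k(z)Q^k(z)$. *Equal averaging* uses $\alpha^k(z)=1/K$. *Importance averaging* uses $\alpha^k(z)\propto(1-\eta)^{-N^k(z)}$, where $N^k(z)$ counts the visits of agent $k$ in the round. All entries stay in $[0,H]$.

**The sample complexity of a team.** Fix $P$ and start all agents at $s$. Consider estimators that know $P$, $\gamma$ and $\Pi$, and see all trajectories with their rewards. Let $T^\star(\Pi,s)$ be the least trajectory length for which some such estimator satisfies

$$
\mathbb P\{\|\widehat Q-Q^\star\|\le1/4\}\ge3/4\qquad\text{for every reward function }r.
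$$

Every federated algorithm with this guarantee needs at least $T^\star(\Pi,s)$ samples per agent.

## 3 The gain from one more policy: construction and theory

### 3.1 Instance description

Fix integers $m\ge1$, $K\ge m+1$ and $M\ge1$. Here $M$ is the number of samples of each pair that the heterogeneous team should collect. The action set is $\mathcal A=\{0,\dots,m\}$.

**Arms.** A hub $o$ is attached to $L$ identical arms, each with $n$ columns. Column $j$ of an arm contains a *center* $u_j$, *lane states* $v_{j,i}$ and *side states* $e_{j,i}$, for $i\in\mathcal A$. Put $v_{0,i}=o$ and

$$
\rho=\frac1{4n^2},\qquad p=\frac{\rho}{10(m+1)M}.
$$

Action $a$ has the following effect.

| State | Next state |
|---|---|
| $o$ | with probability $p$, $u_1$ in a uniformly random arm; otherwise $o$ |
| $u_j$ | with probability $p$, $u_{j+1}$ (or $v_{n,a}$ if $j=n$); with probability $\rho$, $e_{j,a}$; otherwise $v_{j,i}$ with $i$ uniform in $\mathcal A\setminus\{a\}$ |
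| $v_{j,a}$ | with probability $p$, $v_{j-1,a}$; otherwise $v_{j,a}$ |
| $v_{j,i}$ with $i\ne a$ | $u_j$ |
| $e_{j,i}$ | $u_j$ |

**Two instances.** Each has at most $S$ states.

- The *basic instance*, for $S\ge81m^2K$, has $L=16mK$ and $n=\lfloor(S-1)/((2m+3)L)\rfloor$.
- The *gated instance*, for $S\ge7m$, has $L=n=\lfloor\sqrt{(S-2)/(2m+3)}\rfloor$ and an extra waiting state $w$. Let $\kappa=p/(160n^2)$. From any other state, the agent is sent to $w$ with probability $\kappa$ and otherwise moves as above. From $w$, it moves to $o$ with probability $\kappa/K$ and otherwise stays.

**The heterogeneous team.** Policy $\pi_i$ plays action $i$, except at side states, where it plays uniformly. The team $\Pi^\circ$ divides its $K$ agents as evenly as possible among $\pi_0,\dots,\pi_m$.

An agent following $\pi_i$ walks out along the centers and returns along lane $i$, which it never enters on the way out. By contrast, a policy that samples two side states of a column spills into every lane of that column. To keep moving outward it must send this traffic back to the center. Being stationary, it then also turns around the agents that are heading home.

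### 3.2 Lower bound

**Theorem 1 (Gain from one more policy).** *On both instances, the policies of $\Pi^\circ$ induce uniformly ergodic chains with $\mu_{\mathsf{avg}}>0$. For each instance there is $T_0\le CS^3M$ such that, from any initial states, $\Pi^\circ$ satisfies*

$$
\mathbb P\{N_{T_0}(z)\ge M\}\ge1/2\qquad\text{for every pair }z,
\tag{2}
$$

*while every team $\Pi'$ with at most $m$ distinct policies obeys the following.*

*(a) On the gated instance, if $\Pi'$ has any number $K'$ of agents, then*

$$
K'\,T^\star(\Pi',w)\ge c\,m^{-9/2}\sqrt S\cdot KT_0 .
$$

*(b) On the basic instance, if $\Pi'$ has $K$ agents, then*

$$
T^\star(\Pi',o)\ge c\,m^{-6}\,\frac SK\cdot T_0 .
$$

**Beyond linear speedup.** For $m=1$, part (a) says that order $K\sqrt S$ identical agents are needed to keep pace with $K$ agents using two policies. This holds even if the common policy is chosen with full knowledge of the kernel and the initial state.

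### 3.3 Performance guarantee for federated Q-learning

The bounds of Woo et al. (2023) include a burn-in of at least the mixing time divided by $\mu_{\mathsf{avg}}$. We use a guarantee that depends only on (2).

**Theorem 2 (Convergence from visit counts).** *Let $\varepsilon,\delta\in(0,1)$, let $T$ be a multiple of $\tau$, and put $\ell=\log(2SAKT/\delta)$. Suppose that a team satisfies (2) from any initial states, with $M\ge K/\eta$, and that*

$$
\eta\le\frac{K\varepsilon^2}{64H^4\ell},\qquad \eta\tau\le\frac{\varepsilon}{12H^2},\qquad T\ge C\,T_0H\ell\log\frac{2H}{\varepsilon}.
$$

*Then $\mathsf{FedAsynQ}$, with either averaging rule, satisfies $\|Q_T-Q^\star\|\le\varepsilon$ with probability at least $1-\delta$.*

**The gain is realized without a model.** Fix $\gamma$, $\tau$ and $\varepsilon,\delta\le1/4$, and build the instances with $M=\lceil K/\eta\rceil$. Since $T_0\le CS^3M$, the conditions hold with $\eta$ a small multiple of $1/\log(SK)$ and $T=\widetilde O(T_0)$. Thus $\mathsf{FedAsynQ}$ with $\Pi^\circ$ beats every estimator that uses $m$ policies by the factors in Theorem 1, up to logarithms.

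## 4 The limit of the gain: emulation by one policy

We now show that these examples are extremal. The only hypothesis is that the team visits each pair with probability at least $1/2$. By Lemma 1 below, this is necessary for any algorithm to succeed.

**Theorem 3 (Emulation by one policy).** *Let $\delta\in(0,1)$ and $\ell=\log(2SA/\delta)$. Suppose that a team of $K$ agents satisfies*

$$
\mathbb P_s\{N_T(z)\ge1\}\ge1/2\qquad\text{for every pair }z
\tag{3}
$$

*from every common initial state $s$. Put $\bar N(z)=\min_s\mathbb E_s N_T(z)$.*

*For every state $s_0$ and every $K'\ge C\ell$, there is a stationary policy with the following property. With probability at least $1-\delta$, $K'$ agents following it from $s_0$ collect at least $\bar N(z)$ samples of every pair $z$ within*

$$
T'=C\,T\left(1+\frac{\ell K\sqrt S}{K'}+\frac{\ell^2KS}{K'^2}\right)\log\frac{2K'}\delta
$$

*steps each. If $K'\ge C\ell K\sqrt S$, it suffices to assume (3) at $s=s_0$, and one may take $\bar N(z)=\mathbb E_{s_0}N_T(z)$.*

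To combine the two directions, define

$$
G_m=\sup\ \frac{\min_{\Pi'}T^\star(\Pi',s_0)}{\max_sT^\star(\Pi,s)} .
$$

The minimum is over $K$-agent teams with at most $m$ policies. The supremum is over kernels with at most $S$ states and $A$ actions, states $s_0$, and $K$-agent teams $\Pi$ for which the denominator is finite. As in Woo et al. (2023), the guarantee for $\Pi$ does not depend on where it starts.

**Corollary 1 (Size of the blessing).** *If $S\ge7m$, $A\ge m+1$ and $K\ge\max\{m+1,C\log(SA)\}$, then*

$$
\frac{c}{m^6\log(SA)}\left(\sqrt S+\frac SK\right)\le G_m\le C\left(\sqrt S+\frac SK\right)\log^2(SA)\log K .
$$

*The lower bound is attained by a team with $m+1$ policies.*

**A transition at $K=\sqrt S$.** For small teams the largest gain decays like $S/K$. Beyond $\sqrt S$ agents it stays at $\sqrt S$.

**No fixed number of policies suffices.** For fixed $m$, the worst-case gap between $m$ and $m+1$ policies has the same order, up to logarithms, as the gap between one policy and arbitrarily many.

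**Unknown kernels.** Theorem 3 matches sample counts as well as coverage. Guarantees that depend only on the number of samples per pair, such as the model-based bound of Azar et al. (2013), therefore apply to the homogeneous data.

## 5 Analysis outline

The lemmas in this section are proved in the appendices.

### 5.1 Basic facts

**Lemma 1.** *If $T\ge T^\star(\Pi,s)$, then (3) holds at $s$. If, with probability at least $3/4$, all pairs are visited within $T$ steps from $s$, then $T\ge T^\star(\Pi,s)$.*

**Stopped agents.** A *stopped agent* starts at $s_0$ and may use its whole history and private randomness. At each step it chooses an action, and then either stops or draws its next state from $P$. We require that it stop with conditional probability at least some $\theta>0$ at every step.

The agent is *memoryless* if it follows a stationary policy and its stopping probability depends only on the current pair. Its path is then an initial segment of an ordinary trajectory of that policy. Stopping is only a device for the analysis.

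Let $\nu(s)$ and $\nu(s,a)$ be the expected visit counts. Add a vertex $\dagger$, and regard starting and stopping as transitions from and to $\dagger$. The *flow* $F(x,x')$ is the expected number of transitions from $x$ to $x'$. Inflow equals outflow at every vertex. For a function $f$ on $\mathcal S\cup\{\dagger\}$, set

$$
\mathcal E(f)=\frac12\sum_{x,x'}F(x,x')\big(f(x)-f(x')\big)^2 .
$$

**Lemma 2.** *For every stopped agent there is a memoryless one with the same $\nu$, $F$ and $\theta$.*

**Lemma 3.** *Consider a memoryless stopped agent, a set $G\ni\dagger$ and a state $y\notin G$. Let $f(x)$ be the probability of reaching $y$ before $G$, starting from $x$. If $y\in U$ and $U\cap G=\emptyset$, then*

$$
\mathcal E(f)=\sum_{x\notin U,\,x'\in U}F(x,x')f(x')-\sum_{x\in U,\,x'\notin U}F(x,x')f(x').
\tag{4}
$$

Taking $U$ to be the complement of $G$ shows that $\mathcal E(f)$ is the expected number of excursions from $G$ that reach $y$.

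### 5.2 Proof of Theorem 1

**Step 1: coverage by the heterogeneous team.** Assign to $\pi_i$ the pairs $(e_{j,i},a)$ for all $a$, and the pairs $(s,i)$ for all states $s$ that are not side states. Every pair is assigned to some policy and is recurrent under it. Under each $\pi_i$, the hub is reachable from every state and has a self-loop. This gives uniform ergodicity and $\mu_{\mathsf{avg}}>0$.

**Lemma 4.** *Consider the dynamics without the waiting state. Let $z$ be assigned to $\pi_i$ and let $J\in\{1,\dots,L\}$. From any state, an agent following $\pi_i$ visits $z$ at least $M$ times within $80nJ/p$ steps with probability at least $J/(3L)$.*

At least $K/(4m)$ agents follow each policy. On the basic instance take $J=1$. In each window of $80n/p$ steps, each of these agents succeeds with conditional probability at least $1/(48mK)$. After $192m^2$ windows, the failure probability is at most $e^{-1}$. So (2) holds with

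$$
T_0=15360\,m^2n/p .
\tag{5}
$$

On the gated instance put $t=80n^2/p=1/(2\kappa)$, and use windows of $2t$ steps.

- Suppose $z$ is not a pair at $w$. An agent at $w$ leaves within $t$ steps with probability at least $1/(4K)$. An agent outside $w$ avoids it for $t$ steps with probability at least $1/2$. By Lemma 4 with $J=L$, the agent succeeds with probability at least $1/(24K)$.
- Suppose $z=(w,i)$. The agent reaches $w$ within $t$ steps with probability at least $1/4$. It then stays for $t\ge M$ steps with probability at least $1/2$.

Hence $96m$ windows suffice, and (2) holds with

$$
T_0=96m/\kappa .
\tag{6}
$$

Both (5) and (6) are at most $CS^3M$.

**Step 2: the cost of covering an arm with $m$ policies.** Let $T'$ be the sample complexity of $\Pi'$, which we may assume finite. Stop each of its $K'$ agents independently with probability $1/(2T')$ per step, and let $F$ be their total flow. Together they take $2K'T'$ steps in expectation.

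Each agent survives $T'$ steps with probability at least $1/2$. By Lemma 1,

$$
\mathbb E[\text{number of stopped agents that visit }e]\ge1/4\qquad\text{for every side state }e .
\tag{7}
$$

For a given arm, let $d$ be the flow from the arm to $\dagger$ or $w$. Let $X=\sum_{j,i}F(v_{j,i},v_{j-1,i})$ be its inbound flow.

**Lemma 5.** *Under (7), every arm satisfies $8md+16m^3X/n^2\ge1$.*

Thus each arm costs either a one-way trip or order $n^2$ inbound moves. Summing over the arms gives

$$
L\le8m\,d_{\mathsf{tot}}+16m^3X_{\mathsf{tot}}/n^2 .
\tag{8}
$$

**Step 3: the basic instance.** Here $d_{\mathsf{tot}}\le K$ and $X_{\mathsf{tot}}\le2pKT'$. Since $L=16mK$, (8) gives $T'\ge n^2/(4m^2p)$. Part (b) follows from (5) and $n\ge cS/(m^2K)$.

**Step 4: the gated instance.** The flow out of the set $\mathcal S\setminus\{w\}$ equals the flow into it, which is

$$
I=F(w,o)\le2\kappa K'T'/K .
$$

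Hence $d_{\mathsf{tot}}\le I$. Each step in this set leaves it with probability at least $\kappa$, so the expected number of such steps is at most $I/\kappa$. Therefore $X_{\mathsf{tot}}\le pI/\kappa=160n^2I$.

Now (8) gives $n\le2568\,m^3I$, so $K'T'\ge cnK/(m^3\kappa)$. Part (a) follows from (6) and $n\ge c\sqrt{S/m}$. ∎

### 5.3 Proof of Theorem 2

**Step 1: error decomposition.** Put $\beta=\eta/K$. Consider a round that starts from a table $Q$ with value function $V$. Suppose $z$ receives $N\le K\tau$ visits, with next states $s_i'$ and local value functions $V_i$. The new table is

$$
Q^+(z)=Q(z)+\sum_{i=1}^N\omega_i\big(r(z)+\gamma V_i(s'_i)-Q(z)\big).
$$

Here $\omega_i=\alpha^k(z)\eta(1-\eta)^j$ if visit $i$ belongs to agent $k$ and that agent visits $z$ another $j$ times in the round.

Under either rule, $(1-\eta)^\tau\le K\alpha^k(z)\le(1-\eta)^{-\tau}$. As $\eta\tau\le1/2$, this gives $|\omega_i/\beta-1|\le2\eta\tau$. Also $\|V_i-V\|\le\eta\tau H$, and each bracket has absolute value at most $H$. So $\Delta=Q-Q^\star$ obeys

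$$
\Delta^+(z)=(1-\beta N)\Delta(z)+\beta\sum_{i=1}^N\big(\xi_i+\gamma(V-V^\star)(s'_i)+g_i\big),
$$

where $|g_i|\le3\eta\tau H$ and $\xi_i=\gamma\big(V^\star(s_i')-\sum_{s'}P(s'|z)V^\star(s')\big)$. Define $W$ by $W^+(z)=(1-\beta N)W(z)+\beta\sum_i\xi_i$, starting from zero.

**Step 2: bounding the noise.** Draw an i.i.d. sequence from $P(\cdot|z)$ in advance. Use it for the successive visits to $z$, ordered by time and then by agent. This preserves the law of the trajectories.

By Hoeffding's inequality and a union bound, the following holds with probability at least $1-\delta/2$. For all $z$ and $j$, every sum of $j$ consecutive terms among the first $KT$ values of $\xi$ is at most $H\sqrt{j\ell}$ in absolute value.

Number the samples from the most recent one. Their weights $\lambda_j$ in $W(z)$ are nonnegative and nonincreasing, with $\lambda_1\le\beta$ and $\sum_j\lambda_j\le1$. Summation by parts and Cauchy–Schwarz give

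$$
|W(z)|\le H\sqrt\ell\sum_j(\lambda_j-\lambda_{j+1})\sqrt j\le H\sqrt{\ell\,\lambda_1\textstyle\sum_j\lambda_j}\le H\sqrt{\beta\ell}.
$$

**Step 3: solving the recursion.** Put $\zeta=H\sqrt{\beta\ell}+3\eta\tau H$ and $D=(|\Delta-W|-H\zeta)_+$ entrywise. Since $\gamma H+1=H$, Step 1 yields

$$
D^+(z)\le(1-\beta N)D(z)+\beta N\gamma\|D\| .
$$

So $\|D\|$ never increases. Over any stretch of rounds in which every pair receives at least $1/\beta$ visits, we have $\prod(1-\beta N)\le1/2$, and $\|D\|$ shrinks by the factor $(1+\gamma)/2$.

Hypothesis (2) forces $T_0\ge M/K\ge\tau$. Round $T_0$ up to a multiple of $\tau$, and let a stretch consist of $\lceil2\ell\rceil$ windows of that length. By (2) and a union bound, all stretches have enough visits with probability at least $1-\delta/2$.

Initially $\|D\|\le H$. After $\lceil2H\log(2H/\varepsilon)\rceil$ stretches, $\|D\|\le\varepsilon/2$. Hence

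$$
\|Q_T-Q^\star\|\le\varepsilon/2+2H^2\sqrt{\beta\ell}+3\eta\tau H^2\le\varepsilon .\qquad∎
$$

### 5.4 Proof of Theorem 3

Lemma 2 alone is not enough, because a large expected count can come from a rare, long burst of visits. The next lemma also controls the probability of a visit. A *cut* is a partition of $\mathcal S$ into two nonempty sets.

**Lemma 6.** *Suppose a stopped agent visits each state with probability at least $h>0$, and crosses each cut at least $\chi>0$ times in expectation, counting both directions. Then some memoryless stopped agent, with the same $\theta$, has at least half its expected visits to every pair and visits each state with probability at least $1/\bar R$, where*

$$
\bar R=\frac4h+16\sqrt{\frac S{h\chi}} .
$$

One may always take $\chi=h$. So removing memory reduces a uniform visiting probability by a factor of at most $20\sqrt S$.

**Step 1: merging the team into one agent.** Fix an integer $B\ge1$. Consider an agent that runs for $B$ blocks of $T$ steps, following a fresh, uniformly chosen policy of the team in each block. It also stops independently with probability $\theta=1/(2BT)$ per step. It therefore completes all blocks with probability at least $1/2$.

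By (3), a complete block visits any given state with conditional probability at least $1/(2K)$. In particular, it crosses any given cut with at least this probability, whichever side it starts on. With $x=B/K$, Lemma 6 applies with

$$
h=\frac{\min\{1,x\}}8,\qquad\chi=\frac x4,\qquad \frac8\chi\le\bar R\le128\left(1+\sqrt{\frac Sx}+\frac{\sqrt S}x\right).
$$

Let $\pi$ be the policy of the resulting memoryless agent. Its expected counts satisfy $\nu(z)\ge\chi\bar N(z)\ge\chi/2$.

**Step 2: from states to pairs.** Let $q(z)$ be the probability that this agent visits $z=(s,a)$. Given a visit, the number of visits is geometric with mean $g(z)=\nu(z)/q(z)$.

Starting from $s$, the expected number of visits to $s$ is at most $\bar R\nu(s)$. Hence $g(z)\le1+\pi(a|s)\bar R\nu(s)=1+\bar R\nu(z)$, and

$$
\frac1{q(z)}\le\frac1{\nu(z)}+\bar R\le2\bar R .
$$

**Step 3: concentration over the agents.** A geometric variable on $\{1,2,\dots\}$ is at least half its mean with probability at least $1/2$. So each of the $K'$ agents independently makes at least $g(z)/2$ visits with probability at least $q(z)/2$.

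Suppose $K'\ge32\bar R\ell$. By the Chernoff bound, with probability at least $1-\delta/2$ there are at least $K'q(z)/4$ such agents for every $z$. The number of samples of $z$ is then at least

$$
K'\nu(z)/8\ge K'\chi\bar N(z)/8\ge\bar N(z).
$$

With probability at least $1-\delta/2$, all agents stop within $\lceil2BT\log(2K'/\delta)\rceil$ steps. Ordinary trajectories of $\pi$ of that length then contain all these samples.

**Step 4: choosing $B$.** Let $C_0=3\cdot32\cdot128$. The condition $K'\ge32\bar R\ell$ holds if $K'\ge C_0\ell$ and

$$
B=\left\lceil K\max\left\{\frac{C_0\ell\sqrt S}{K'},\frac{C_0^2\ell^2S}{K'^2}\right\}\right\rceil .
$$

This gives the stated $T'$. If $K'\ge C_0\ell K\sqrt S$, then $B=1$, and the proof uses the team only from $s_0$. ∎

### 5.5 Proof of Corollary 1

For the upper bound, apply Lemma 1 and Theorem 3 with $K'=K$ and $\delta=1/4$. Since $\bar N(z)>0$, the homogeneous team visits every pair.

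For the lower bound, repeating (2) and using Lemma 1 gives $\max_sT^\star(\Pi^\circ,s)\le T_0\lceil\log_2(4SA)\rceil$. Now use the better of the two instances in Theorem 1. If the basic instance is unavailable, then $S/K<81m^2\le81m^{3/2}\sqrt S$, and part (a) alone suffices. ∎

## 6 Discussions

Heterogeneous behavior policies can save a factor of $\widetilde\Theta(\sqrt S+S/K)$ over the best common policy, and federated Q-learning can realize this saving. The parameter $\mu_{\mathsf{avg}}$ does not detect it. Several questions remain.

- *Many policies.* Corollary 1 is tight up to logarithms when $m$ is at most polylogarithmic. We have not optimized the factor $m^{-6}$.
- *Online emulation.* Theorem 3 concerns the collected data. Q-learning without replay also depends on the order of the samples, which the theorem does not control.
- *Finding the common policy.* The policy in Theorem 3 depends on the kernel and the initial state. We do not address the cost of learning it.

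## A Preliminaries

Give the edge $\{x,x'\}$ the conductance $(F(x,x')+F(x',x))/2$. If this network on $\mathcal S\cup\{\dagger\}$ is connected, its effective resistance is

$$
R(x,y)=\max_{f\text{ nonconstant}}\frac{(f(x)-f(y))^2}{\mathcal E(f)} .
\tag{9}
$$

We use two classical facts (Lyons and Peres, 2016). First, $R$ is a metric. Second, by Foster's theorem, conductance times effective resistance sums over the edges to the number of vertices minus one. In our notation,

$$
\sum_{x,x'}F(x,x')R(x,x')=2S .
\tag{10}
$$

**Proof of Lemma 1.** Compare $r=0$ with the reward that is $1$ at $z$ and $0$ elsewhere. Their values of $Q^\star(z)$ differ by at least $1$. Use the same trajectories and the same estimator randomness for both. When $z$ is not visited, the outputs agree, so at least one is wrong. This event therefore has probability at most $1/4+1/4$. Conversely, visiting all pairs reveals $r$, and hence $Q^\star$. ∎

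**Proof of Lemma 2.** Let $\sigma(z)\ge\theta\nu(z)$ be the probability of stopping at $z$. Use the policy $\pi(a|s)=\nu(s,a)/\nu(s)$ and the stopping probabilities $\sigma(z)/\nu(z)$. Where a denominator vanishes, act arbitrarily and stop. The original counts satisfy

$$
\nu(s')=\mathbf 1\{s'=s_0\}+\sum_z(\nu(z)-\sigma(z))P(s'|z).
$$

So they solve the linear equations for the expected state counts of the new agent. Its transition matrix on $\mathcal S$ has row sums at most $1-\theta$, so the solution is unique. The state counts therefore agree, and so do the pair counts and the flow. ∎

**Proof of Lemma 3.** Put $\mathcal L(x)=\sum_{x'}F(x,x')(f(x)-f(x'))$. By the Markov property, $\mathcal L$ vanishes outside $G\cup\{y\}$. Flow balance gives $\sum F(x,x')f(x')^2=\sum F(x,x')f(x)^2$. Since $f=0$ on $G$ and $f(y)=1$,

$$
\mathcal E(f)=\sum_xf(x)\mathcal L(x)=\mathcal L(y)=\sum_{x\in U}\mathcal L(x).
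$$

In the last sum, replace the outflow multiplying $f(x)$ by the inflow at $x$. Transitions inside $U$ cancel, which leaves (4). ∎

## B Proofs for the lower bound (Section 3)

### B.1 Proof of Lemma 4

A trip of $\pi_i$ consists of one stage at the hub, $n$ outbound stages and $n$ inbound stages. Each stage is a sequence of independent attempts, and each attempt ends the stage with probability $p$. An outbound attempt starts at the center and takes at most two steps. Other attempts take one step.

A trip therefore takes at most $(3n+1)/p\le4n/p$ steps in expectation. The same bound holds for reaching the hub from any state.

The pair $z$ belongs to the hub stage or to one stage of one arm. Each attempt in that stage visits $z$ without ending the stage with probability at least $\rho/(m+1)$. So the stage ends before $M$ visits with probability at most $Mp(m+1)/\rho=1/10$.

The first $J$ full trips include the required stage with probability at least $1-(1-1/L)^J\ge J/(2L)$. Condition on such a choice of arms, which is independent of the attempts. The trips are completed in expected time at most $8nJ/p$, and hence within $80nJ/p$ steps with probability at least $9/10$. The success probability is at least $\frac{8}{10}\cdot\frac J{2L}\ge\frac J{3L}$. ∎

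### B.2 Proof of Lemma 5

If $X\ge n^2/(2m^2)$, the claim is immediate. Assume otherwise.

**Step 1: selecting one policy.** Group the agents by policy. By (7), each side state can be assigned to a group in which the expected number of agents visiting it is at least $1/(4m)$.

A column has $m+1$ side states, so two of them are assigned to the same group. Hence one group is assigned two side states in each column of a set $\mathcal J$ with $|\mathcal J|\ge n/m$.

From now on, $F$ and $\nu$ refer to this group. They are multiples of the flow and counts of one memoryless agent, so Lemma 3 applies. Put $b_{j,i}=F(v_{j,i},v_{j-1,i})$, so that $\sum_{j,i}b_{j,i}\le X$.

**Step 2: the center feeds every lane.** Fix $j\in\mathcal J$ and $i\in\mathcal A$. One of the two assigned side states is $e_{j,a}$ with $a\ne i$. This state is entered only by playing $a$ at $u_j$. Comparing the transition probabilities of that pair gives

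$$
F(u_j,v_{j,i})\ge\frac{1-p-\rho}{m\rho}\,\nu(e_{j,a})\ge\frac{2n^2}m\cdot\frac1{4m}\ge X\ge b_{j,i}.
\tag{11}
$$

**Step 3: the energy at each cut.** Let $y$ be the center of the last column in $\mathcal J$. Let $G$ consist of all vertices outside the arm, and define $f$ as in Lemma 3. An agent can reach a side state of that column only through $y$. By the remark after Lemma 3,

$$
\mathcal E(f)\ge1/(4m).
\tag{12}
$$

For $j\in\mathcal J$, let $U$ be the union of columns $j,\dots,n$. All flow into $U$ arrives at $u_j$, and by balance it is at most $d+\sum_ib_{j,i}$. Since $0\le f\le1$, (4) gives

$$
\mathcal E(f)\le d+\sum_ib_{j,i}\big(f(u_j)-f(v_{j-1,i})\big).
$$

**Step 4: averaging over the cuts.** Split each difference as

$$
\big(f(u_j)-f(v_{j,i})\big)+\big(f(v_{j,i})-f(v_{j-1,i})\big).
$$

The directed edges that occur are all distinct. By (11), each carries flow at least its coefficient $b_{j,i}$. Averaging over $j\in\mathcal J$ and applying Cauchy–Schwarz,

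$$
\mathcal E(f)\le d+\frac{\sqrt{2X}\sqrt{2\mathcal E(f)}}{|\mathcal J|}\le d+\frac{\mathcal E(f)}2+\frac{2X}{|\mathcal J|^2}.
$$

Hence $\mathcal E(f)\le2d+4m^2X/n^2$. Together with (12), this proves the lemma. ∎

## C Proof for the emulation bound (Section 4)

We prove Lemma 6 by adding stopping points at a small set of landmarks before removing the agent's memory. Every state is visited with positive probability, so the network of Appendix A is connected.

**Step 1: choosing landmarks.** Put $\varrho=4\sqrt{S/(h\chi)}$. Let $Y\subseteq\mathcal S$ be a maximal set whose pairwise resistances exceed $\varrho$. Every state is then within resistance $\varrho$ of $Y$. We claim that

$$
|Y|\le1+\frac{8S}{\chi\varrho}.
\tag{13}
$$

Assume $|Y|\ge2$. For $y\in Y$ and $x\in\mathcal S$, define

$$
\phi_y(x)=\big(\varrho/2-R(y,x)\big)_+=\int_0^{\varrho/2}\mathbf 1\{R(y,x)<t\}\,dt .
$$

For $0<t<\varrho/2$, the set $\{x:R(y,x)<t\}$ contains $y$ and no other landmark, so it defines a cut. Integrating the crossing bound over $t$ gives

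$$
\sum_{x,x'\in\mathcal S}F(x,x')\,|\phi_y(x)-\phi_y(x')|\ge\chi\varrho/2 .
$$

The functions $\phi_y$ have disjoint supports and are 1-Lipschitz for $R$. Therefore $\sum_y|\phi_y(x)-\phi_y(x')|\le2R(x,x')$. Summing over $y$ and using (10) gives $|Y|\chi\varrho/2\le4S$, which proves (13).

**Step 2: stopping at the landmarks.** Modify the agent as follows. With probability $1/2$ it behaves as before. Otherwise it picks a uniformly random landmark and additionally stops at its first visit there.

The new expected counts are at least half the old ones. The new flow satisfies $\widetilde F\ge F/2$, and $\widetilde F(y,\dagger)\ge h/(2|Y|)$ for each $y\in Y$. By (9), the new resistance obeys $\widetilde R\le2R$ and $\widetilde R(y,\dagger)\le4|Y|/h$. For every state $x$, the triangle inequality and (13) give

$$
\widetilde R(x,\dagger)\le2\varrho+\frac4h+\frac{32S}{h\chi\varrho}=\bar R .
$$

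**Step 3: removing the memory.** By Lemma 2, some memoryless agent has the same expected counts and the flow $\widetilde F$. Fix a state $x$, and let $f$ be this agent's probability of reaching $x$ before $\dagger$. Lemma 3 with $G=\{\dagger\}$ and $U=\mathcal S$, followed by (9), gives

$$
f(s_0)=\widetilde{\mathcal E}(f)\ge\frac{(f(x)-f(\dagger))^2}{\widetilde R(x,\dagger)}\ge\frac1{\bar R}.
$$

The left side is the probability that the agent visits $x$. ∎
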